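\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Arithmetic Simplicity in Stepsize Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With real stepsizes chosen in advance, the optimal rate of gradient descent on smooth convex functions is $T^{-p}$, where $p=\log_2(1+\sqrt2)=1.2715\ldots$. We determine how much of this rate survives when every stepsize has only $m$ significant bits. The optimal exponent $p_m$ is smaller than $p$ for every $m$, and
\[
p-p_m=2^{-\sigma m+O(\log m)},\qquad \sigma=1+\frac{1}{2+5p}=1.1196\ldots.
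\]
Moreover, $\Theta(\log\log T)$ bits are necessary and sufficient for the rate $O(T^{-p})$.

Pure binary shifts already accelerate. An explicit schedule of powers of four has rate $T^{-\log_34}$, and this exponent is optimal for powers of four. For powers of two the optimal exponent lies between $\log_34=1.2618\ldots$ and $1.2689$.
\end{abstract}

\section{Introduction}

Gradient descent minimizes a smooth convex function $F$ by the iteration
\[
x_t=x_{t-1}-h_t\nabla F(x_{t-1}),\qquad t=1,\ldots,T.
\]
A constant stepsize gives an error of order $1/T$. Altschuler and Parrilo~\cite{AP} showed that a schedule $h_1,\ldots,h_T$ fixed in advance can reach $O(T^{-p})$ without momentum, where $p=\log_2(1+\sqrt2)$ is the \emph{silver exponent}. Grimmer, Shu and Wang~\cite{GSW} and Zhang and Jiang~\cite{ZJ} derived this rate from a rule that joins two schedules by one long step. Lower bounds that began with Ma and Chen~\cite{MC} have now shown the rate to be optimal. Ye and Liu~\cite{YL} matched the exponent. The bound up to a constant factor, and its history, can be found in Jeong and Hong~\cite{JH}. The optimal schedules contain irrational stepsizes, and their analysis rests on exact identities among these numbers.

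Fu~\cite{Fu} and Fu, Gu, Nunez and Vazquez~\cite{FGNV} proposed \emph{arithmetically simple} gradient methods, which divide only by powers of two, so that a shift can replace a divider on a chip. The second paper rounds the denominators of AdaGrad, Adam and AdamW to powers of two, and studies the convergence of a static method with one such stepsize. In that setting a factor of two in the stepsize affects only constants. The underlying question is whether cheap stepsizes can ever cost more than a constant, and if so, how much. We answer it for static methods with exact gradients on smooth convex functions, where the stepsizes determine the exponent of the rate.

We measure the cost of a stepsize by its number $m$ of significant bits. Multiplying by it takes at most $m$ shifts and $m-1$ additions, and $m=1$ is a single shift. Let $p_m$ be the best exponent attainable with such stepsizes. Our main result (Theorems~\ref{thm-upper} and~\ref{thm-lower}) is that, for absolute constants $c,C>0$ and all $m\ge1$,
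\begin{equation}\label{eq-main}
c\,\frac{2^{-\sigma m}}{m^2}\;\le\;p-p_m\;\le\;C\,2^{-\sigma m},
\qquad \sigma=1+\frac1{2+5p}.
\end{equation}
Thus no floating-point format with a fixed significand attains the silver exponent, even with an unlimited exponent range. On the other hand, the loss is polynomially smaller than the rounding error $2^{-m}$ of the format. Both halves of (\ref{eq-main}) come from the arithmetic of $\Z[\sqrt2]$. The schedule uses Pell numbers to concentrate its rounding errors on few steps. The lower bound uses the fact that $\sqrt2$ is badly approximable to show that they cannot be concentrated further.

For single shifts we obtain explicit exponents. Let $\nu(t)$ be the exponent of $3$ in $t$. If $F$ is convex and $1$-smooth and $T+1$ is a power of $3$, the schedule $h_t=4^{\max\{0,\nu(t)-1\}}$ satisfies
\[
F(x_T)-F(x^*)\le\frac{\|x_0-x^*\|^2}{(T+1)^{\log_34}}
\]
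(Theorem~\ref{thm-ternary}). No schedule of powers of four has a better exponent, and $p_1\le1.2689$ (Theorem~\ref{thm-grid}).

The upper bounds build on the composition method of~\cite{GSW,ZJ}. Our three-way join extends the two-step schedule $(3/2,3/2)$ of~\cite{GSW} from empty blocks to arbitrary ones. Zhao~\cite{Zhao} treats longer constant schedules. The lower bounds take their hard functions from~\cite{YL}, and follow~\cite{JH} in splitting a schedule at its largest steps and using a stability inequality at the silver ratio. We know of no earlier bounds that are specific to stepsizes of limited precision.

\section{Preliminaries}

Throughout, $F$ is a convex function on a Euclidean space of arbitrary finite dimension, it has a minimizer $x^*$, and its gradient is $1$-Lipschitz. Our sets of stepsizes are invariant under multiplication by $4$, so any other Lipschitz constant can be handled by rounding it to a power of four. This changes the error bounds by a constant factor.

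\begin{definition}
A \emph{schedule} is a finite sequence $h=(h_1,\ldots,h_T)$ of positive numbers. Its \emph{mass} is $|h|=\sum_th_t$, and its \emph{worst-case error} is
\[
R(h)=\sup_{F,\,x^*,\,x_0\ne x^*}\frac{2(F(x_T)-F(x^*))}{\|x_0-x^*\|^2}.
\]
For a set $H$ of positive numbers, $R_T(H)$ is the infimum of $R(h)$ over schedules with at most $T$ steps, all in $H$. The \emph{exponent} of $H$ is the supremum of all $s$ with $R_T(H)=O(T^{-s})$.
\end{definition}

\begin{definition}
The set of \emph{$m$-bit stepsizes} is $\D_m=\{k2^j: k,j\in\Z,\ 1\le k<2^m\}$. Its exponent is denoted by $p_m$.
\end{definition}

Put $M=2^m$ and $u(b)=2^{\lfloor\log_2b\rfloor+1-m}$ for $b>0$. Then $b/M<u(b)\le2b/M$, and $b\in\D_m$ if and only if $b\in u(b)\Z$. If $b'\le b$, then $u(b)$ is a multiple of $u(b')$.

We use the constants
\[
\rho=1+\sqrt2,\qquad \alpha=1/p=0.786\ldots,\qquad \Lambda=2\rho^2,
\]
so that $\rho^2=2\rho+1$ and $\rho^\alpha=2$. We also use the parameters
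\[
d=\left\lfloor\frac{\ln M}{\ln(4\rho^5)}\right\rfloor,\qquad \eps=\frac{\Lambda^d}{M}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The phrase ``$m$ is large'' means that $m$ exceeds an absolute constant. Since $\Lambda^2\rho=4\rho^5=2^{2+5p}$, we have
\begin{equation}\label{eq-param}
c\,\frac{\rho^{-d}}M\le\eps^2\le\frac{\rho^{-d}}M,\qquad
\eps\le(\Lambda\rho)^{-d},\qquad
\frac{2^{-d}}M\asymp2^{-\sigma m}.
\end{equation}

For a point $z$, write
\[
g(z)=\nabla F(z),\qquad \hat z=z-g(z),\qquad \varphi(z)=F(z)-\tfrac12\|g(z)\|^2 .
\]
These are the variables in which gradient descent becomes a relaxed proximal point method; compare~\cite{WMYZ}. The standard inequality $F(z)\ge F(x)+\langle g(x),z-x\rangle+\frac12\|g(z)-g(x)\|^2$ \cite[Theorem 2.1.5]{Nesterov} reads
\begin{equation}\label{eq-convex}
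\varphi(z)\ge\varphi(x)+\langle g(x),\hat z-\hat x\rangle .
\end{equation}

The next definition is a version of the $s$-composable schedules of~\cite{GSW} and the primitive schedules of~\cite{ZJ}. It does not require equality on a quadratic.

\begin{definition}
A schedule $h$ with $a=1+|h|$ is \emph{composable} if, for all $F$, $x_0$ and $z$,
\begin{equation}\label{eq-comp}
a^2\|g(x_T)\|^2+2a(\varphi(x_T)-\varphi(z))+\|\hat x_T-\hat z\|^2\le\|x_0-\hat z\|^2 .
\end{equation}
\end{definition}

The empty schedule is composable by (\ref{eq-convex}). Taking $z=x^*$ in (\ref{eq-comp}) and using $a^2\ge a$ gives, for every composable $h$,
\begin{equation}\label{eq-rate}
R(h)\le\frac1{1+|h|}.
\end{equation}

The only other result that we import is the following. It is Lemma 2.4 of~\cite{YL} with both of its parameters equal to $\tau$, and with its explicit additive constant replaced by the upper bound $(3/\tau)^{3/\tau}$.

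\begin{fact}[Ye and Liu]\label{fact}
Let $0<\tau\le1/2$ and $A=(3/\tau)^{3/\tau}$. In a schedule $h$, select any $k\ge0$ steps $b_1,\ldots,b_k$, in order, all larger than $2$. Let $s_1,\ldots,s_{k+1}$ be the masses of the possibly empty segments before, between and after them. Then
\[
R(h)\ge\frac1{4(1+s_{k+1})}\prod_{i=1}^k\left(\frac{b_i-2}{(1+\tau)(A+s_i)}\right)^2 .
\]
\end{fact}

\section{Algorithms}

This section describes two schedules. The first uses one shift per iteration.

\medskip
\noindent{\bf Algorithm} Ternary-Shift-GD$(x_0,k)$

\smallskip
Input: a start point $x_0$ and an integer $k\ge0$.

Steps:
\begin{enumerate}
\item Set $T=3^{k+1}-1$.
\item For $t=1,\ldots,T$, set $x_t=x_{t-1}-4^{\max\{0,\nu(t)-1\}}\nabla F(x_{t-1})$.
\item Return $x_T$.
\end{enumerate}
\noindent{\bf End of Algorithm}
\medskip

The second schedule is defined for large $m$ by a binary recursion. A call receives the step $b$ that it will place in the middle, and the sum $s$ of the middle steps of its two halves. The silver proportions would require $2b=\rho s$, which is impossible for dyadic numbers. We call
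\[
e=2b-\rho s
\]
the \emph{residual} of the call. Each call gives one half a very small residual and passes the remainder to the other half. An \emph{age} $i$ counts how often a remainder has been passed on. At age $d$ it is discarded by rounding.

\medskip
\noindent{\bf Algorithm} Pell-Schedule$(b,s,i)$

\smallskip
Input: a step $b\in\D_m$, a number $s\in u(b)\Z$, and an age $i\in\{0,\ldots,d\}$.

Steps:
\begin{enumerate}
\item If $i=d$, replace $s$ by the least multiple of $u(b)$ with $2b-\rho s\le-1000\,b/M$.
\item If $b<1$, return $(1,1,1,1,1,1)$.
\item Choose $b',s'\in u(b)\Z$ with
\[
|b'-s/2|\le6\eps b,\qquad|2b'-\rho s'|\le10\Lambda^{-d}b/M .
\]
\item Set $b''=s-b'$, \ $s''=4b-4s-s'$, \ and $i''=\min\{i+1,d\}$.
\item Return $\big($Pell-Schedule$(b',s',0)$, $b$, Pell-Schedule$(b'',s'',i'')\big)$.
\end{enumerate}
\noindent{\bf End of Algorithm}
\medskip

The initial call is Pell-Schedule$(2^k,0,d)$ for an integer $k\ge0$. The residual of a call always refers to the value of $s$ after Step 1. Step 3 is carried out by Lemma~\ref{lem-pell}(i) below, with $X=s/(2u(b))$ and $Q=\Lambda^d$.

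\section{Some Technical Lemmas}

We first show how composable schedules can be joined. Let $h^0,\ldots,h^k$ be composable, with $a_j=1+|h^j|$. Consider the schedule
\[
(h^0,\,1+b_1,\,h^1,\,\ldots,\,1+b_k,\,h^k),\qquad b_j\ge0 .
\]
One plus its mass is $S=\sum a_j+\sum b_j$. Let $y_j$ be the iterate at the end of $h^j$. Put $G_j=\|g(y_j)\|^2$, $\varphi_j=\varphi(y_j)$ and $b_{k+1}=0$. For $1\le j\le k$ define
\begin{align*}
I_j(z)={}&b_j^2G_{j-1}-a_j^2G_j-2b_j(\varphi_{j-1}-\varphi(z))-2a_j(\varphi_j-\varphi(z))\\
&+\|\hat y_{j-1}-\hat z\|^2-\|\hat y_j-\hat z\|^2 .
\end{align*}

\begin{lemma}\label{lem-basic}
In this setting the following hold.
\begin{enumerate}
\item[(i)] $I_j(z)\ge0$ for all $z$.
\item[(ii)] If $b_j\le a_j$, then $G_j\le G_{j-1}$.
\item[(iii)] The joined schedule is composable if, on every run,
\[
\mathcal Q:=\sum_{j=0}^k(a_j^2-b_{j+1}^2)G_j-S^2G_k+2\sum_{j=0}^k(a_j+b_{j+1})(\varphi_j-\varphi_k)\ge0 .
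\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a_j$, $b=b_j$ and $g=g(y_{j-1})$. The block $h^j$ starts at $\hat y_{j-1}-bg$, so
\begin{equation}\label{eq-block}
a^2G_j+2a(\varphi_j-\varphi(z))+\|\hat y_j-\hat z\|^2\le\|\hat y_{j-1}-bg-\hat z\|^2 .
\end{equation}
Expand the right side and use $\langle g,\hat y_{j-1}-\hat z\rangle\ge\varphi_{j-1}-\varphi(z)$, which is (\ref{eq-convex}). This proves (i).

Let $w=\hat y_{j-1}-\hat y_j$. By (\ref{eq-convex}), $\varphi_{j-1}-\varphi_j\le\langle g,w\rangle$. Hence (\ref{eq-block}) at $z=y_{j-1}$ and at $z=y_j$ gives
\[
a^2G_j\le b^2G_{j-1}+2a\langle g,w\rangle-\|w\|^2,\qquad a^2G_j\le\|w-bg\|^2 .
\]
Averaging these with weights $a/(a+b)$ and $b/(a+b)$, we get for $b\le a$
\[
a^2G_j\le b^2G_{j-1}+(a-b)\left(2\langle g,w\rangle-\frac{\|w\|^2}{a+b}\right)\le a^2G_{j-1}.
\]
This proves (ii).

Let $I_0(z)\ge0$ be the right side minus the left side of (\ref{eq-comp}) for $h^0$. The same difference for the joined schedule equals $\sum_{j=0}^kI_j(z)+\mathcal Q$. This proves (iii).
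\end{proof}

The next lemma is the join of~\cite{GSW,ZJ}, with an inequality in place of the equation for the middle step.

\begin{lemma}\label{lem-two}
Let $h^0,h^1$ be composable with masses $X,Y$, and let $\eta\ge1$. If $\eta=1$ or $(X-\eta)(Y-\eta)\ge2\eta^2$, then $(h^0,\eta,h^1)$ is composable.
\end{lemma}

\begin{proof}
Put $b=\eta-1$. The second hypothesis says $\eta(X+Y+\eta)\le XY$, and we have $bS=\eta(X+Y+\eta)-(X+Y+1)$. So under either hypothesis $bS\le a_0a_1$. This implies $b<a_1$ and $\kappa:=a_0-b-2b^2/(a_1-b)\ge0$. Now
\begin{align*}
J&:=\tfrac12(I_1(y_0)+I_1(y_1))=b^2G_0-a_1^2G_1+(a_1-b)(\varphi_0-\varphi_1),\\
\frac{\mathcal Q}{a_0+b}&=(a_0-b)G_0-(S+a_1)G_1+2(\varphi_0-\varphi_1)=\frac{2J}{a_1-b}+\kappa(G_0-G_1).
\end{align*}
The claim follows from Lemma~\ref{lem-basic}.
\end{proof}

In particular, every schedule of unit steps is composable.

\begin{lemma}\label{lem-three}
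If $h$ is composable and $1\le\eta\le|h|/2$, then $(h,\eta,h,\eta,h)$ is composable.
\end{lemma}

\begin{proof}
Put $a=1+|h|$, $b=\eta-1$ and $\theta=b/a\in[0,1/2]$. Let $\tilde G_j=aG_j$ and $f_j=\varphi_{j-1}-\varphi_j$. By Lemma~\ref{lem-basic}(i), the following quantities are nonnegative:
\begin{align*}
J_j&:=\frac{I_j(y_{j-1})+I_j(y_j)}{2a}=\theta^2\tilde G_{j-1}-\tilde G_j+(1-\theta)f_j\qquad(j=1,2),\\
J_{12}&:=\frac{(I_1+I_2)(y_0)+(I_1+I_2)(y_2)}{2a}\\
&\phantom{:}=\theta^2\tilde G_0-(1-\theta^2)\tilde G_1-\tilde G_2+2f_1-2\theta f_2 .
\end{align*}
Since $S=3a+2b$,
\[
\frac{\mathcal Q}{a+b}=(1-\theta)(\tilde G_0+\tilde G_1)-4(2+\theta)\tilde G_2+2f_1+4f_2 .
\]
Comparing coefficients gives the identity
\begin{align*}
3(1-\theta)\frac{\mathcal Q}{a+b}={}&2J_1+(12+4\theta)J_2+2(1-\theta)J_{12}\\
&+(1-2\theta)\Big[(3-\theta^2)(\tilde G_0-\tilde G_1)+(10+6\theta)(\tilde G_1-\tilde G_2)\Big].
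\end{align*}
The bracket is nonnegative by Lemma~\ref{lem-basic}(ii), so Lemma~\ref{lem-basic}(iii) applies.
\end{proof}

We need two classical facts about $\sqrt2$. The first serves the algorithm and the second serves the lower bound.

\begin{lemma}\label{lem-pell}
\begin{enumerate}
\item[(i)] For all real $X$ and $Q\ge1$ there are integers $k,k'$ with $|k-X|\le3Q$ and $|2k-\rho k'|\le5/Q$.
\item[(ii)] For all integers $k\ne0$ and $k'$, we have $|2k-\rho k'|\ge1/(3|k|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Pell numbers $P_0=0$, $P_1=1$, $P_{j+1}=2P_j+P_{j-1}$ satisfy $P_j-\rho P_{j-1}=(-\rho)^{1-j}$ and $P_j\le\rho^{j-1}$. So the lattice of pairs $(k,2k-\rho k')$ contains $w_j=(P_j,2(-\rho)^{1-j})$. Choose $j\ge1$ with $\rho^{j-1}\le Q<\rho^j$. The vectors $w_j$ and $w_{j+1}$ are independent. Express $(X,0)$ in this basis and round the two coefficients to the nearest integers. The first coordinate changes by at most $\rho^j\le3Q$, and the second by at most $\rho^{1-j}+\rho^{-j}\le5/Q$.

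(ii) We may assume $|2k-\rho k'|<1/3$. Then $|k'|\le|k|$, so $|2k+k'/\rho|\le3|k|$. The product $(2k-\rho k')(2k+k'/\rho)=4k^2-4kk'-k'^2$ is an integer, and it is nonzero because $\rho$ is irrational.
\end{proof}

The last lemma is a form of the stability inequality of Jeong and Hong~\cite[Lemma 3.2]{JH}. We include a proof. Put $\mu=\alpha(2-\sqrt2)=0.460\ldots$ and, for $x,y>0$,
\[
E_\beta(x,y)=x^\beta+y^\beta-(x+y+1)^\beta+\mu\ln\frac{x+y+1}{xy}.
\]

\begin{lemma}\label{lem-stab}
Let $\alpha\le\beta\le0.8$. Then $x^\beta-\mu\ln x\ge1/2$ for all $x>0$, and
\[
E_\beta(x,y)\ge c\min\{1,(x-\rho)^2+(y-\rho)^2\}-C(\beta-\alpha).
\]
\end{lemma}

\begin{proof}
The minimum of $\psi(x)=x^\beta-\mu\ln x$ is $(\mu/\beta)(1+\ln(\beta/\mu))\ge1/2$. Suppose that $x\ge y$. Then
\[
E_\beta(x,y)\ge\psi(y)-[(x+y+1)^\beta-x^\beta].
\]
By concavity the bracket is at most $(2y+1)^\beta-y^\beta$. So $E_\beta\ge(2-2^\beta)y^\beta-1-\mu\ln y$, which tends to infinity as $y\to0$ or $y\to\infty$. The bracket is also at most $(y+1)x^{\beta-1}$, which tends to zero as $x\to\infty$ with $y$ bounded. Hence $E_\beta\ge1/4$ outside a compact subset of $(0,\infty)^2$ that does not depend on $\beta$. On that set $|E_\beta-E_\alpha|\le C(\beta-\alpha)$. It remains to treat $\beta=\alpha$.

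We have $E_\alpha(x,y)=\psi(x)+\psi(y)-\psi(x+y+1)$ and $E_\alpha(\rho,\rho)=0$. So the infimum is attained at a critical point, where $\psi'(x)=\psi'(y)=\psi'(x+y+1)$. The function $\psi''(t)=t^{-2}(\mu-\alpha(1-\alpha)t^\alpha)$ is positive below some $t_0$ and negative above it. Therefore a critical point has $x=y<t_0<2x+1$. On this range $\psi'(x)-\psi'(2x+1)$ is strictly increasing, so the critical point is unique. It is $(\rho,\rho)$, because $(2\alpha-\mu)/\rho=(4\alpha-\mu)/\rho^2$. The Hessian there is positive definite, since $\psi''(\rho)>0>\psi''(\rho^2)$. Compactness finishes the proof.
\end{proof}

\section{Convergence with Few Bits}

\begin{theorem}\label{thm-ternary}
Ternary-Shift-GD$(x_0,k)$ returns a point with
\[
F(x_T)-F(x^*)\le\frac{\|x_0-x^*\|^2}{2+(T+1)^{\log_34}}.
\]
\end{theorem}

\begin{proof}
Let $K_k$ be the schedule of the algorithm. Then $K_0=(1,1)$ and $K_{k+1}=(K_k,4^k,K_k,4^k,K_k)$. By induction $|K_k|=2\cdot4^k$, and $K_k$ is composable by Lemma~\ref{lem-three}. Apply (\ref{eq-rate}) and $4^{k+1}=(T+1)^{\log_34}$.
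\end{proof}

We turn to Pell-Schedule. The next three lemmas bound its residuals, its mass and its length. In all three, $m$ is large and the calls are those generated by the initial call.

\begin{lemma}\label{lem-res}
A call of age $i<d$ has $|e|\le60\Lambda^{i-d}b/M$. A call of age $d$ has $-1005\,b/M\le e\le-1000\,b/M$. If $b\ge1$, then $b'$ and $b''$ are within $7\eps b$ of $b/\rho$, and both recursive calls have valid inputs.
\end{lemma}

\begin{proof}
The bound at age $d$ follows from Step 1 and $\rho u(b)<5b/M$. For the rest we use induction on the depth of the call.

If $|e|\le1005\,b/M$, then $s/2=b/\rho-e/(2\rho)$ is within $\eps b$ of $b/\rho$. Step 3 gives the bound on $b'$ and $b''$. In particular they lie in $(b/3,b/2)$. Since $b',s',b'',s''$ are multiples of $u(b)$, the inputs are valid.

Let $e'$ and $e''$ be the residuals of the two recursive calls. If $i''<d$, Step 4 gives
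\[
e'+e''=2s-\rho(4b-4s)=-2\rho e .
\]
With $\kappa=(1-17\eps)^{-1}$ we have $b/b',\,b/b''\le\kappa\rho$. Hence
\[
\frac{M|e'|}{b'}\le25\kappa\Lambda^{-d},\qquad
\frac{M|e''|}{b''}\le\kappa\left(\Lambda\frac{M|e|}b+25\Lambda^{-d}\right)\quad\text{if }i''<d .
\]
A call of age $i<d$ is reached from a call of age $0$ by taking the second branch $i$ times. So it satisfies
\[
\frac{M|e|}b\le25\kappa^{d}\Lambda^{-d}(1+\Lambda+\cdots+\Lambda^i)\le60\Lambda^{i-d},
\]
since $\kappa^d\le2$ for large $m$ by (\ref{eq-param}).
\end{proof}

\begin{lemma}\label{lem-mass}
Let $\zeta_i=1000(\rho^{i-d}+\Lambda^{i-d})/M$. A call of age $i$ returns a composable schedule with steps in $\D_m$ and mass at least $(\rho^2+\zeta_i)b$.
\end{lemma}

\begin{proof}
This holds for $b<1$, since $\rho^2+\zeta_d<6$. Let $b\ge1$. By induction the two halves are composable, with masses at least $X=(\rho^2+\zeta_0)b'$ and $Y=(\rho^2+\zeta_{i''})b''$. Both numbers exceed $b$. We claim that
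\begin{equation}\label{eq-mass}
X+Y+b=\rho^2b-\rho e+\zeta_0b'+\zeta_{i''}b''\ge(\rho^2+\zeta_i)b .
\end{equation}
For $i=d$ this follows from $-\rho e\ge2000\,b/M=\zeta_db$. Let $i<d$. By (\ref{eq-param}) we have $7\eps\zeta_d\le\zeta_0/3$, so $\zeta_0b'+\zeta_{i+1}b''\ge\zeta_{i+1}b/\rho$. Moreover,
\[
\zeta_{i+1}/\rho-\zeta_i=1000(2\rho-1)\Lambda^{i-d}/M\ge\rho|e|/b .
\]
This proves (\ref{eq-mass}), and with it the bound on the mass.

By (\ref{eq-mass}), $(X-b)+(Y-b)\ge(2\sqrt2+\zeta_i)b$. Step 3 gives $|X-Y|\le12\rho^2\eps b+\zeta_db\le71\eps b$. Finally $\zeta_i\ge1000\eps^2$ by (\ref{eq-param}). Therefore
\[
4(X-b)(Y-b)\ge(8+4\sqrt2\,\zeta_i-71^2\eps^2)b^2\ge8b^2 .
\]
This remains true when $X$ and $Y$ are increased to the actual masses, so Lemma~\ref{lem-two} applies.
\end{proof}

\begin{lemma}\label{lem-length}
There is a number $\gamma\asymp2^{-d}/M$ such that, for every $k\ge0$, Pell-Schedule$(2^k,0,d)$ has at most $42\cdot2^{k(\alpha+\gamma)}$ steps.
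\end{lemma}

\begin{proof}
Let $\phi_i=2100(2^{i-d+1}-\Lambda^{i-d})/M>0$. We have $\phi_d/2=1050/M$, and $\phi_i-\phi_{i+1}/2=2100(\Lambda/2-1)\Lambda^{i-d}/M$ for $i<d$. So by Lemma~\ref{lem-res} every call satisfies
\[
|e|/b+\phi_{i''}/2\le\phi_i .
\]
Give a call of age $i$ the weight $b^{\alpha+\gamma}(1+\phi_i)$. By concavity,
\[
b'^\alpha+b''^\alpha\le2(s/2)^\alpha=(\rho s/2)^\alpha\le b^\alpha(1+|e|/b).
\]
Also $b''^\alpha\le b^\alpha(1+17\eps)/2$, and $\phi_0+\eps\phi_{i''}\le C2^{-d}/M$. As $b',b''\le b/2$, the two recursive calls have total weight at most
\[
2^{-\gamma}b^{\alpha+\gamma}\left(1+\frac{|e|}b+\frac{\phi_{i''}}2+C\frac{2^{-d}}M\right)\le b^{\alpha+\gamma}(1+\phi_i),
\]
provided that $\gamma$ is a large enough constant multiple of $2^{-d}/M$.

The initial call has weight at most $2\cdot2^{k(\alpha+\gamma)}$. A terminal call has $b>1/3$, hence weight at least $1/3$. So there are at most $6\cdot2^{k(\alpha+\gamma)}$ terminal calls, and there are at most seven steps per terminal call.
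\end{proof}

\begin{theorem}\label{thm-upper}
For all $m\ge1$ and $T\ge1$,
\[
R_T(\D_m)\le C\,T^{-p+C2^{-\sigma m}} .
\]
\end{theorem}

\begin{proof}
If $m$ is bounded or $T<42$, unit steps give the claim for a suitable $C$. Otherwise take the largest $k$ with $42\cdot2^{k(\alpha+\gamma)}\le T$. Lemmas~\ref{lem-mass} and~\ref{lem-length} and (\ref{eq-rate}) give $R_T(\D_m)\le2^{-k}\le CT^{-1/(\alpha+\gamma)}$. Now use $1/(\alpha+\gamma)\ge p-p^2\gamma$ and (\ref{eq-param}).
\end{proof}

\section{Lower Bounds}

\subsection{From Schedules to Words}

\begin{definition}
A \emph{word} is a sequence $W=(a_0,b_1,a_1,\ldots,b_k,a_k)$ of positive numbers, with $k\ge0$. The $a_i$ are its \emph{leaves} and the $b_i$ are its \emph{steps}. Its \emph{size} is the sum of all its entries. Deleting the steps with indices in a set $J$ cuts $W$ into $|J|+1$ words, of sizes $S_1,\ldots,S_{|J|+1}$. For $\lambda>0$, put
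\[
V_\lambda(W)=\min_{J\subseteq\{1,\ldots,k\}}\ \exp(\lambda|J|)\,\frac{\prod_iS_i}{\prod_{j\in J}b_j}.
\]
\end{definition}

The empty set shows that $V_\lambda(W)$ is at most the size of $W$. If $J$ cuts $W$ into the words $W_i$, then
\begin{equation}\label{eq-cut}
V_\lambda(W)\le\exp(\lambda|J|)\,\frac{\prod_iV_\lambda(W_i)}{\prod_{j\in J}b_j}.
\end{equation}

\begin{lemma}\label{lem-reduce}
Let $0<\lambda\le1$ and $A=(6/\lambda)^{6/\lambda}$. For every schedule $h$ with at most $T$ steps there is a word $W$ such that all entries of $W$ are at least $1$, all steps of $W$ occur in $h$, the leaves of $W$ sum to at most $2A(T+1)$, and
\[
V_\lambda(W)\ge\frac1{2R(h)} .
\]
\end{lemma}

\begin{proof}
Let $b_1,\ldots,b_k$ be the steps of $h$ that are at least $A$. They divide $h$ into $k+1$ segments. Let $a_0,\ldots,a_k$ be the masses of these segments, each increased by $A$. Then $\sum a_i\le A(T+1)$.

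Cut the word $(a_0,b_1,\ldots,b_k,a_k)$ at a set $J$. Let $s_J$ be the size of the last piece, and put
\[
\Pi_J=\exp(\lambda|J|)\,\frac{\prod_{i\le|J|}S_i}{\prod_{j\in J}b_j}.
\]
Apply Fact~\ref{fact} with $\tau=\lambda/2$. Since $b_j-2\ge b_j/(1+\tau)$ and $(1+\tau)^2\le\exp(\lambda)$, it gives $\Pi_J^2s_J\ge1/(4R(h))$.

Now let $W$ be the palindrome $(a_0,b_1,\ldots,b_k,2a_k,b_k,\ldots,b_1,a_0)$. A cut of $W$ consists of a set $J$ in the first half and the mirror image of a set $J'$ in the second half. Its value is
\[
\Pi_J\Pi_{J'}(s_J+s_{J'})\ge2\sqrt{\Pi_J^2s_J\,\Pi_{J'}^2s_{J'}}\ge\frac1{2R(h)}.\qedhere
\]
\end{proof}

\subsection{Powers of Two and Powers of Four}

For $1<P<Q$, define
\[
\Gamma(P,Q)=\ln Q-(P-1)\ln\frac{P-1}{Q-P}.
\]

\begin{lemma}\label{lem-grid}
Let $1<r<q$ and $0<\lambda\le\tau\le1$. Assume that
\begin{equation}\label{eq-crit}
\Gamma(r^j,q^j)\ge\tau(r^j-2)+\lambda\qquad\text{for all integers }j\ge1 .
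\end{equation}
Then every word $W$ with leaves $a_i\ge1$ and steps in $\{1,q,q^2,\ldots\}$ satisfies $V_\lambda(W)^{\log_qr}\le12r\sum a_i$.
\end{lemma}

\begin{proof}
We prove the following by induction on the number of steps. If $k\ge0$ and such a word has size $S$, value $V=V_\lambda(W)$, and all steps smaller than $B=q^k$, then
\begin{equation}\label{eq-ind}
r^k\left(1+\tau+\frac SB+\ln\frac VB\right)\le12\sum a_i .
\end{equation}
For a single leaf, $S=V=a_0$. The left side is negative if $B\ge10a_0$. Otherwise it is at most $B(\tau+2a_0/B)\le12a_0$.

In general let $b=q^{k-j}$ be the largest step, and cut at all its occurrences. This gives $\ell\ge2$ pieces with steps smaller than $b$. Add (\ref{eq-ind}) for these pieces, with $b$ in place of $B$. By (\ref{eq-cut}) and $\ell\tau-(\ell-1)\lambda\ge2\tau-\lambda$,
\[
r^{k-j}\left(1+2\tau-\lambda+\frac Sb+\ln\frac Vb\right)\le12\sum a_i .
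\]
Put $P=r^j$ and $Q=q^j$. The left side here minus the left side of (\ref{eq-ind}) is $r^{k-j}$ times
\[
\left(1-\frac PQ\right)\frac Sb-(P-1)\left(1+\ln\frac Vb\right)+P\ln Q-\tau(P-2)-\lambda .
\]
Use $V\le S$ and minimize over $S$. The minimum is at $S/b=(P-1)Q/(Q-P)$ and equals $\Gamma(P,Q)-\tau(P-2)-\lambda\ge0$. This proves (\ref{eq-ind}).

Now let $W$ be arbitrary. We may assume $V\ge1$. Choose $B=q^k$ with $B\le V<qB$, and cut at the $t$ steps that are at least $B$. By (\ref{eq-cut}), the values $V_i$ of the pieces satisfy $\sum\ln(V_i/B)\ge-t\lambda$. Adding (\ref{eq-ind}) over the $t+1$ pieces gives $r^k\le12\sum a_i$, and $V^{\log_qr}<r^{k+1}$.
\end{proof}

\begin{theorem}\label{thm-grid}
The exponent of $\{4^j:j\in\Z\}$ is exactly $\log_34$. The exponent of $\{2^j:j\in\Z\}$ satisfies $\log_34\le p_1\le1.2689$.
\end{theorem}

\begin{proof}
Both exponents are at least $\log_34$ by Theorem~\ref{thm-ternary}. If (\ref{eq-crit}) holds, then Lemmas~\ref{lem-reduce} and~\ref{lem-grid} show that the exponent of the powers of $q$ is at most $\log_rq$.

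Let $q=4$ and $1<r<3$. Then $\Gamma(r,4)>\ln4-2\ln2=0$, and $\Gamma(r^2,16)\ge\ln16-8\ln(8/7)>1$. For $j\ge3$ we have $(r^j-1)/(4^j-r^j)\le27/37$, so $\Gamma(r^j,4^j)\ge1+0.3(r^j-1)$. Hence (\ref{eq-crit}) holds when $\lambda=\tau$ is small enough. Let $r$ tend to $3$.

For $q=2$, take $r=1.7268$, $\tau=1/15$ and $\lambda=10^{-4}$. The first four cases of (\ref{eq-crit}) follow from these values:
\begin{center}
\begin{tabular}{lrrrr}
\toprule
$j$&$1$&$2$&$3$&$4$\\
\midrule
$\Gamma(r^j,2^j)$&$-0.01799$&$0.06634$&$0.523$&$1.948$\\
$\tau(r^j-2)$&$-0.01821$&$0.06546$&$0.210$&$0.459$\\
\bottomrule
\end{tabular}
\end{center}
For $j\ge5$ we have $(r/2)^j\le0.48$, so $\Gamma(r^j,2^j)\ge1+(r^j-1)\ln(13/12)$, and $\ln(13/12)>\tau$. Finally, $\log_r2<1.2689$.
\end{proof}

\subsection{Stepsizes with $m$ Bits}

Let $m$ be large, and put
\[
\gamma_0=\frac{2^{-d}}{mM},\qquad \gamma=\frac{c_0\gamma_0}m,\qquad\beta=\alpha+\gamma,\qquad\lambda=M^{-2}.
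\]
The absolute constant $c_0\in(0,1]$ is chosen in the proof of Theorem~\ref{thm-lower}. The constants in the two lemmas below do not depend on it. For large $m$ we have $\beta\le0.8$, $\lambda\le\gamma$ and $\lambda\le\eps^2/m$.

Fix a word $W$ with steps in $\D_m$, and let $V=V_\lambda(W)$. Cut $W$ at the $t$ steps that exceed $V$. Split each of the $t+1$ pieces at one of its largest steps, and continue recursively. This gives a forest of binary trees whose leaves are the leaves of $W$. We use \emph{node} only for internal vertices.

A vertex $v$ represents a word of size $S_v$. A node $v$ has a step $b_v\le V$ and two children $v',v''$. For a leaf we put $b_v=0$. Steps do not increase as we descend. For a node define
\begin{gather*}
x_v=\frac{S_{v'}}{b_v},\qquad y_v=\frac{S_{v''}}{b_v},\qquad
\theta_v=\sqrt{(x_v-\rho)^2+(y_v-\rho)^2},\\
\Delta_v=\ln\frac{x_v+y_v+1}{x_vy_v}=\ln\frac{b_vS_v}{S_{v'}S_{v''}} .
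\end{gather*}

The \emph{debt} $\delta_v$ is the maximum of $\sum_{w\in U}(\Delta_w-\lambda)$ over all sets $U$ of nodes in the subtree of $v$ that are closed under taking ancestors within this subtree. The empty set is allowed. So $\delta_v\ge0$, leaves have debt $0$, and for a node
\begin{equation}\label{eq-debt}
\delta_v=\Delta_v-\lambda+\delta_{v'}+\delta_{v''}+\omega_v\qquad\text{with some }\omega_v\ge0 .
\end{equation}
The sum over $U$ telescopes. Cutting at a maximizing $U$ shows that the word of $v$ has $V_\lambda$ at most $S_v\exp(-\delta_v)$. Hence (\ref{eq-cut}) gives
\begin{equation}\label{eq-roots}
\sum_{v\text{ root}}\delta_v\le t\lambda+\sum_{v\text{ root}}\ln\frac{S_v}V .
\end{equation}

A node is \emph{regular} if $\theta_v\le1/20$. Leaves are not regular. A regular node has $5.7\le S_v/b_v\le6$. If $w$ is a regular child of a regular node $v$, then
\begin{equation}\label{eq-ratio}
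\frac13<\frac{b_w}{b_v}<\frac12,\qquad
\left|\ln\frac{\rho b_w}{b_v}\right|\le C(\theta_v+\theta_w).
\end{equation}
Define the \emph{defect} of a node by
\[
\chi_v=\begin{cases}
\min\{1,\ \theta_v^2+|\Delta_v|+\delta_v\}&\text{if $v,v',v''$ are all regular,}\\
1&\text{otherwise.}
\end{cases}
\]
Put $N=\sum_ia_i^\beta$, a sum over the leaves, and $Z=\sum_vb_v^\beta$, a sum over the nodes.

The first lemma says that defects must be paid for by leaves. It does not use the assumption that the steps lie in $\D_m$.

\begin{lemma}\label{lem-global}
$V^\beta+\sum_vb_v^\beta\chi_v\le C(N+\gamma Z)$.
\end{lemma}

\begin{proof}
Let $\Psi_v=S_v^\beta-\mu b_v^\beta\delta_v$ for every vertex. For a node let
\[
\Phi_v=b_v^\beta\big(\min\{1,\theta_v^2\}+\omega_v\big)+\sum_{w\in\{v',v''\}}(b_v^\beta-b_w^\beta)\delta_w .
\]
All terms of $\Phi_v$ are nonnegative. By (\ref{eq-debt}) and Lemma~\ref{lem-stab},
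\begin{align*}
\Psi_{v'}+\Psi_{v''}-\Psi_v
&=b_v^\beta\big(E_\beta(x_v,y_v)+\mu\omega_v-\mu\lambda\big)+\mu\sum_{w\in\{v',v''\}}(b_v^\beta-b_w^\beta)\delta_w\\
&\ge c\,\Phi_v-C\gamma b_v^\beta .
\end{align*}
Put $Y=(t+1)V^\beta$. By $b_v\le V$, (\ref{eq-roots}) and the first part of Lemma~\ref{lem-stab},
\[
\sum_{v\text{ root}}\Psi_v\ge V^\beta\sum_{v\text{ root}}\left(\Big(\frac{S_v}V\Big)^\beta-\mu\ln\frac{S_v}V-\mu\lambda\right)\ge\frac Y4 .
\]
Summing over all nodes, we obtain
\begin{equation}\label{eq-tele}
Y+\sum_v\Phi_v\le C(N+\gamma Z).
\end{equation}
It remains to bound $\sum b_v^\beta\chi_v$. There are three kinds of nodes.

\emph{The node $v$ is not regular.} Then $b_v^\beta\le400\,\Phi_v$.

\emph{The node $v$ is regular, but a child $w$ is not.} Let $\mathcal C$ be the connected component of $w$ among the vertices that are not regular. The size $S_w$ is the sum of the leaves in $\mathcal C$, the steps of the nodes in $\mathcal C$, and the sizes of the regular children of those nodes. A regular child of a node $n$ has size at most $6b_n$. Since $b_v\le S_w$ and $\beta\le1$,
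\[
b_v^\beta\le\sum_{\text{leaves }n\in\mathcal C}S_n^\beta+13\sum_{\text{nodes }n\in\mathcal C}b_n^\beta .
\]
Different $v$ give disjoint components. So these nodes contribute at most $N+C\sum\Phi_v$ in total.

\emph{The nodes $v,v',v''$ are regular.} By (\ref{eq-debt}),
\[
\chi_v\le\theta_v^2+\omega_v+\delta_{v'}+\delta_{v''}+\lambda+2\min\{1,\delta_v\}.
\]
By (\ref{eq-ratio}), the first four terms times $b_v^\beta$ are at most $C\Phi_v$. If $v$ is a root, then $b_v^\beta\min\{1,\delta_v\}\le V^\beta$. Otherwise $v$ has a parent $n$, and $b_v^\beta\min\{1,\delta_v\}\le C\Phi_n$. Indeed, this follows from $b_v\le b_n$ if $n$ is not regular, and from (\ref{eq-ratio}) if it is.

Altogether $\sum b_v^\beta\chi_v\le C(N+Y+\lambda Z+\sum\Phi_v)$. Now apply (\ref{eq-tele}).
\end{proof}

The second lemma is the arithmetic core. It says that $m$-bit steps cannot keep the defects small for long. Put $D=m+2d+2\asymp m$.

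\begin{lemma}\label{lem-local}
For every node $v_0$,
\[
\sum_wb_w^\beta\chi_w\ge c\,\gamma_0\,b_{v_0}^\beta ,
\]
where $w$ ranges over $v_0$ and the nodes at most $D$ levels below it.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform weights.}
Let $|w|$ be the depth of $w$ below $v_0$. Let $\mathcal T$ consist of the vertices $w$ in the subtree of $v_0$ such that $|w|\le D$ and every proper ancestor of $w$ in this subtree has defect at most $D^{-2}$. A node with defect less than $1$ has two regular children, so all members of $\mathcal T$ are nodes. The proper ancestors just mentioned have $\theta\le1/D$. Hence (\ref{eq-ratio}) and $\gamma D\le1$ give
\begin{equation}\label{eq-weights}
b_w\asymp\rho^{-|w|}b_{v_0},\qquad b_w^\beta\asymp2^{-|w|}b_{v_0}^\beta\qquad(w\in\mathcal T).
\end{equation}
For $v\in\mathcal T$, let
\[
X(v)=\sum_w2^{|v|-|w|}\chi_w ,
\]
where $w$ ranges over $v$ and its descendants in $\mathcal T$. By (\ref{eq-weights}) it suffices to prove $X(v_0)\ge\gamma_0$. Assume that $X(v_0)<\gamma_0$.

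Call $v\in\mathcal T$ \emph{cheap} if $|v|\le m+d$ and $X(v)\le2\gamma_0$. Let $v$ be cheap and $0\le j\le d+2$. By induction on $j$, there are $2^j$ nodes $j$ levels below $v$, they all lie in $\mathcal T$, and
\begin{equation}\label{eq-level}
\sum_{w\ \text{is $j$ levels below}\ v}\chi_w\le2^{j+1}\gamma_0\le\frac8{mM}\le D^{-2}.
\end{equation}
In particular $X(v)\ge(X(v')+X(v''))/2$.

\smallskip
\emph{Step 2: the Pell recurrence is forced below a cheap node.}
Put
\[
z_w=S_w-\rho^2b_w,\qquad e_w=2b_w-\rho(b_{w'}+b_{w''}).
\]
From $S_w=S_{w'}+S_{w''}+b_w$ we get
\begin{equation}\label{eq-ez}
\rho e_w=z_{w'}+z_{w''}-z_w .
\end{equation}
Let $w$ be regular, and let $\xi=z_w/b_w=x_w+y_w-2\rho$. Then
\[
\Delta_w=\ln\frac{\rho^2+\xi}{(\rho+\xi/2)^2}-\ln\left(1-\Big(\frac{x_w-y_w}{x_w+y_w}\Big)^2\right).
\]
The first term is $-(\rho^{-1}-\rho^{-2})\xi+O(\xi^2)$. Therefore $|\xi|\le C(|\Delta_w|+\theta_w^2)$, and
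\begin{equation}\label{eq-taylor}
|z_w|\le C\chi_wb_w,\qquad \Delta_w\ge\frac{(x_w-y_w)^2}{25}-C\frac{|z_w|}{b_w}.
\end{equation}

Fix a cheap node $v$, and let $w$ be $v$ or a node at most $d$ levels below it. The seven steps of $w$, its children and its grandchildren are in $\D_m$ and exceed $b_w/9$. So they are all multiples of one number $u_w>b_w/(9M)$. Let $B_1$ and $B_2$ be the sums of the steps of the children and of the grandchildren. Since $\rho-1/\rho=2$,
\[
2e_w+\frac{e_{w'}+e_{w''}}\rho=4b_w-4B_1-B_2\in u_w\Z .
\]
By (\ref{eq-level}), (\ref{eq-ez}) and (\ref{eq-taylor}), the left side has absolute value at most $Cb_w/(mM)<u_w$. Hence it vanishes:
\begin{equation}\label{eq-pell}
e_{w'}+e_{w''}=-2\rho e_w .
\end{equation}

Now let $w\in\{v,v',v''\}$. Let $\bar e_j$ and $\bar z_j$ be the sums of $e$ and $z$ over the nodes $j$ levels below $w$. For $0\le j\le d$, (\ref{eq-pell}) and (\ref{eq-ez}) give $\bar e_j=(-2\rho)^je_w$ and $\rho\bar e_j=\bar z_{j+1}-\bar z_j$. By (\ref{eq-weights}), (\ref{eq-level}) and (\ref{eq-taylor}),
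\[
|\bar z_d|+|\bar z_{d+1}|\le\frac{C\rho^{-d}b_v}{mM}.
\]
The same bound then holds for $|\bar e_d|$, and for $|z_w|=|\bar z_d-\rho\sum_{j<d}\bar e_j|$. Using (\ref{eq-param}), we conclude that
\begin{equation}\label{eq-small}
|e_w|\le\frac{Cb_v}{mM\Lambda^d},\qquad|z_w|\le\frac{C\eps^2b_v}m\qquad(w\in\{v,v',v''\}).
\end{equation}

\smallskip
\emph{Step 3: two kinds of cheap nodes.}
By (\ref{eq-taylor}) and (\ref{eq-small}), and by Lemma~\ref{lem-pell}(ii) with $k=b_v/u_v$, every cheap node satisfies
\begin{equation}\label{eq-all}
\Delta_v-\lambda\ge-\frac{C\eps^2}m,\qquad \frac c{M^2}\le\frac{|e_v|}{b_v}\le1 .
\end{equation}
Write $b_{v'}-b_{v''}=ku_v$. Then $e_{v'}-e_{v''}=(2k-\rho k')u_v$, where $k$ and $k'$ are integers.

Call $v$ \emph{even} if $k=0$. In this case $|e_{v'}-e_{v''}|<u_v$ forces $k'=0$. So $e_{v'}=e_{v''}=-\rho e_v$ by (\ref{eq-pell}). By (\ref{eq-ratio}), the ratio $|e|/b$ grows by a factor of at least $2\rho$ from $v$ to either child. Since $2\rho>4$, we have $c(2\rho)^m>M^2$ for large $m$. So by (\ref{eq-all}), a descending path of $m+1$ cheap nodes contains a node that is not even.

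Call $v$ \emph{uneven} if $k\ne0$. In this case Lemma~\ref{lem-pell}(ii) and (\ref{eq-small}) give
\[
|b_{v'}-b_{v''}|\ge\frac{u_v^2}{3|e_{v'}-e_{v''}|}\ge c\,m\eps b_v .
\]
We have $b_v(x_v-y_v)=\rho^2(b_{v'}-b_{v''})+z_{v'}-z_{v''}$. So $|x_v-y_v|\ge cm\eps$ by (\ref{eq-small}), and (\ref{eq-taylor}) gives
\begin{equation}\label{eq-uneven}
\Delta_v-\lambda\ge c\,m^2\eps^2 .
\end{equation}

\smallskip
\emph{Step 4: uneven nodes create too much debt.}
Descend from $v_0$ by choosing children uniformly at random. Stop at depth $d$ or at the first node that is not cheap. The expectation of $X$ does not increase, so at the end it is less than $\gamma_0$. By Markov's inequality, all nodes visited are cheap with probability at least $1/2$. Thus there are $n\ge2^{d-1}$ nodes of depth $d$ that are joined to $v_0$ by paths of cheap nodes.

Extend each of these paths by always moving to a child with the smaller value of $X$. It stays cheap down to depth $m+d$. By Step 3 it reaches an uneven node of depth between $d$ and $m+d$, where we stop it. The union $U$ of these paths is closed under ancestors in the subtree of $v_0$. It has at most $nD$ nodes, all cheap, and at least $n$ of them are uneven. By (\ref{eq-all}), (\ref{eq-uneven}) and (\ref{eq-param}),
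\[
\delta_{v_0}\ge\sum_{w\in U}(\Delta_w-\lambda)\ge n\eps^2\left(cm^2-\frac{CD}m\right)\ge2^{d-1}\eps^2\ge\frac{c(2/\rho)^d}M>\gamma_0 .
\]
Then $X(v_0)\ge\chi_{v_0}\ge\min\{1,\delta_{v_0}\}>\gamma_0$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm-lower}
For all $m\ge1$ and $T\ge1$,
\[
R_T(\D_m)\ge\exp(-Cm4^m)\;T^{-p+c\,2^{-\sigma m}/m^2}.
\]
\end{theorem}

\begin{proof}
Since $\D_m\subseteq\D_{m+1}$, it suffices to treat large $m$ and then adjust the constants. Let $h$ have at most $T$ steps, all in $\D_m$. Let $W$ be the word of Lemma~\ref{lem-reduce} for $\lambda=M^{-2}$.

Sum Lemma~\ref{lem-local} over all nodes $v_0$. Each node is counted at most $D+1$ times. With Lemma~\ref{lem-global} we get
\[
\frac{\gamma_0}mZ\le C\sum_vb_v^\beta\chi_v\le C_1(N+\gamma Z)
\]
for an absolute constant $C_1\ge1$. Choose $c_0=1/(2C_1)$. Then $\gamma Z\le N$, and Lemma~\ref{lem-global} gives $V^\beta\le CN$.

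All leaves are at least $1$, so $N\le2A(T+1)$, where $A=(6M^2)^{6M^2}\le\exp(Cm4^m)$. Therefore
\[
R(h)\ge\frac1{2V}\ge\exp(-Cm4^m)\,T^{-1/\beta}.
\]
Finally $1/\beta\le p-\gamma$, and $\gamma\asymp2^{-\sigma m}/m^2$ by (\ref{eq-param}).
\end{proof}

Theorems~\ref{thm-upper} and~\ref{thm-lower} prove (\ref{eq-main}). Since they are uniform in $m$, they also give the precision needed for the silver rate itself.

\begin{corollary}
Fix a sufficiently large constant $K$. For $T\ge3$, let $m(T)$ be the least $m$ with $R_T(\D_m)\le KT^{-p}$. Then
\[
\tfrac14\log_2\ln T-O_K(1)\le m(T)\le\lceil\sigma^{-1}\log_2\ln T\rceil .
\]
\end{corollary}

\begin{proof}
If $2^{\sigma m}\ge\ln T$, Theorem~\ref{thm-upper} gives $R_T(\D_m)\le C\exp(C)\,T^{-p}$. Conversely, if $R_T(\D_m)\le KT^{-p}$, Theorem~\ref{thm-lower} gives
\[
\ln T\le Cm^22^{\sigma m}(\ln K+m4^m)=O_K(16^m).\qedhere
\]
\end{proof}

\subsection{Summary}

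One shift per iteration is enough for polynomial acceleration. Every fixed precision nevertheless loses a polynomial factor against the silver rate, and the loss in the exponent is $2^{-\sigma m}$ up to a factor $O(m^2)$. These results concern positive stepsizes that are fixed in advance, and the error of the last iterate. Only the stepsizes are restricted: gradients and iterates are exact. We have not removed the factor $m^2$ in (\ref{eq-main}), and we have not decided whether $p_1=\log_34$.

\end{document}
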